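# The number of swaps in submodular linear programs on forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Kern justify their greedy algorithm for rooted forests by swaps, which move weight from two order ideals to their union and intersection. We ask how many swaps separate a feasible solution with $m$ nonzero components from the greedy solution. If the amounts moved may be chosen freely, $O(mw\log^3 n)$ swaps suffice on a forest with $n$ elements and width $w$, for arbitrary real weights. On every forest, some solutions need $\Omega(mw/\log(m+w))$ swaps, provided all ideals are admitted and $\min(m,w)\ge 8\log(m+w)$. In Edmonds' model the worst case is $\Theta(mn/\log m)$ when $n^\delta\le m\le 2^{n^{1/5}}$ for a fixed $\delta>0$.

*Keywords:* Greedy algorithm; Uncrossing; Submodular function; Rooted forest; Sorting network

## 1. Introduction

The greedy algorithm of Edmonds [3] and the NW-corner rule, which Hoffman [7] showed to be optimal for Monge costs, both produce solutions supported by a chain. Queyranne, Spieksma and Tardella [12] placed the two rules in one linear program, and Faigle and Kern [4] extended this program to the ideals of a rooted forest. Their feasibility proof uses *swaps*: equal weight is taken from two incomparable ideals and given to their union and intersection. On a forest, a swap preserves feasibility and never increases a submodular cost.

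Repeated swapping is a form of uncrossing. Hurkens, Lovász, Schrijver and Tardos [8] showed that a set family can be turned into a chain in polynomially many steps, even if an adversary returns one of the two discarded sets after each step. This covers arbitrary weights. Polynomial bounds for other uncrossing rules are due to Karzanov [9], Fleiner [5] and Hirai [6]. When all weights are equal, a swap acts as a comparator, and Batcher's sorting network [2] uncrosses $m$ sets in $O(m\log^2m)$ steps. We have not found the order of magnitude determined for unequal weights, nor its dependence on the underlying order.

This note shows that, up to polylogarithmic factors and in the range given in the abstract, the worst case is the size of the support times the *width* of the forest. For the trivial order and $m=n$, it is exactly of order $n^2/\log n$. Thus weighted uncrossing is nearly quadratic where unweighted uncrossing is nearly linear. We also describe the transition in terms of the number of bits in the weights.

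Section 2 fixes the model. The swap of [4] moves as much weight as possible, whereas our main upper bounds also use smaller amounts. The lower bounds hold under either convention. Section 3 contains the main tool: two weighted chains can be merged with nearly linearly many swaps, regardless of the sizes of the weights. The construction combines the circular picture behind bitonic merging [2] with two-point rearrangement (cf. [1]) and a folding step. Upper bounds follow in Section 4 and lower bounds in Section 5. The block decomposition in Theorem 4.3 and the counting in Theorem 5.1 adapt ideas from the complexity of linear forms, due to Lupanov [10] and Pippenger [11].

## 2. The swap model

Let $P=(E,\le)$ be a *rooted forest*, i.e., an order in which no element has two upper neighbors. Let $n=|E|\ge2$, and let $w$ be the largest size of an antichain. Logarithms are binary.

Let $\mathcal A$ be a family of order ideals that contains $\emptyset$ and is closed under union and intersection. Write $A^+$ for the set of maximal elements of $A$, and assume that every element lies in some $A^+$. For $f:\mathcal A\to\mathbb R$ with $f(\emptyset)=0$, the dual program of [4] is

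$$
\min\sum_{A\in\mathcal A}f(A)y_A\quad\text{s.t.}\quad \sum_{A:\,e\in A^+}y_A=c_e\ \ (e\in E),\qquad y\ge0. \tag{1}
$$

*Edmonds' model* is the case where $P$ is trivial and $\mathcal A=2^E$. The $k$-dimensional transportation problem arises from $k$ unrelated chains, so it has $w=k$.

Every $y\ge0$ is feasible for a suitable $c$. We write $m$ for the size of its support and put

$$
T=\sum_Ay_A,\qquad p_e=\sum_{A\ni e}y_A .
$$

An ideal containing $e$ has exactly one maximal element $e'\ge e$. Hence $p_e=\sum_{e'\ge e}c_{e'}$, and $p$ and $c$ determine each other.

For incomparable $A,B\in\mathcal A$, the *swap vector* is

$$
\delta_{A\cup B}+\delta_{A\cap B}-\delta_A-\delta_B,
$$

where $\delta_A$ denotes a unit vector. A *swap* adds $\lambda$ times this vector to $y$, with $0<\lambda\le\min(y_A,y_B)$. It is *full* if $\lambda=\min(y_A,y_B)$, as in [4]. Swaps preserve $p$ and $T$, and hence feasibility.

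A nonnegative vector supported by a chain is determined by $p$ and $T$: the weight of $A$ is the length of $\{t\in[0,T): A=\{e:p_e>t\}\}$. Call this vector $\hat y$. By [4, Theorem 3.2], the Greedy Algorithm returns a feasible solution whenever (1) is feasible, and the support of this solution is a chain. So $\hat y$ is the greedy solution, apart from the irrelevant weight of $\emptyset$.

Let $d(y)$ be the least number of swaps that turn $y$ into $\hat y$, and let $d^*(y)\ge d(y)$ be the least number of full swaps.

We will use two observations. First, a swap that is admissible for a *part* $0\le y'\le y$ is admissible for $y$. So we may divide $y$ into parts and treat them separately. Second, say that two elements have the same *type* if they lie in the same members of the support. Swaps never separate such elements, so we may keep just one element of each type.

The following bound is of the kind obtained in [8], and we claim no novelty for it.

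**Proposition 2.1.** *$d^*(y)\le2nm$.*

**Proof.** We insert the members of the support one at a time into a chain. Let the current chain be $\emptyset=C_0\subset C_1\subset\dots\subset C_r$, let $B$ be the next set, and put $X_l=B\cup C_l$.

We maintain indices $i,j$ and a chain $\mathcal F$ of subsets of $X_i\cap C_j$. Every member of the support that is not still waiting for insertion lies in

$$
\mathcal F\cup\{X_l:l\ge i\}\cup\{C_l:l\ge j\}.
$$

Initially $i=0$, $j=1$ and $\mathcal F=\{\emptyset\}$.

If $X_i$ and $C_j$ are incomparable and both have positive weight, apply a full swap to them. In this case $j>i$, and their union is $X_j$. In any case, add $X_i\cap C_j$ to $\mathcal F$. Now one of $X_i,C_j$ has weight zero or belongs to $\mathcal F$, and we increase its index. After at most $2r\le2n$ steps one index exceeds $r$, and the remaining sets form a chain. □

## 3. Merging two chains

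A *layout* of $y$ is a piecewise constant map $A:[0,T)\to\mathcal A$ that takes each value $S$ on a set of length $y_S$. Changes at finitely many positions are ignored. The element $e$ *occupies* the set $\{s:e\in A(s)\}$, of length $p_e$, and is *active* if $0<p_e<T$. The layout is *circular* if every element occupies an arc of the circle $\mathbb R/T\mathbb Z$. Empty and full arcs are allowed.

Suppose two disjoint intervals of positions are matched by a translation or reflection. To *compare* them is to replace each matched pair of sets by its union and intersection. If the pair is constant on each of $q$ subintervals, this takes at most $q$ swaps. Comparable pairs cost nothing, because rearranging a layout does not change $y$.

**Lemma 3.1.** *Consider a circular layout with $a\ge1$ active elements, and let $0<\theta<T$. With $O(a\log 2a)$ swaps, it can be turned into two circular layouts $U$ and $L$, of lengths $\theta$ and $T-\theta$, in which each element $e$ occupies length $\min(p_e,\theta)$ and $\max(p_e-\theta,0)$ respectively.*

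**Proof.** Complementing all sets preserves circularity and swaps. It exchanges the roles of $U$ and $L$ and replaces $\theta$ by $T-\theta$. So we may assume $\theta\le T/2$.

*Step 1: two reflections.* Compare $s\in(0,T/2)$ with $T-s$, putting the union at $s$. An arc with center in $[0,T/2]$ is unchanged, because $s$ is at least as close to that center as $T-s$ is. By symmetry, any other arc is replaced by its mirror image. The layout therefore remains circular, and all active arcs now have their centers in $[0,T/2]$.

Do the same with the reflection $s\mapsto T/2-s$, putting the unions in $(T/4,3T/4)$. All active arcs then have their centers in $[T/4,T/2]$. Each comparison costs at most $2a+1$ swaps.

An active arc with center $z$ and radius $\rho<T/2$ satisfies $z+\rho<T$. If it passes through $0$, then $z+\rho>2z\ge T/2$. So every element that occurs at all is of one of two kinds:

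(i) it occupies an interval $[l,r)$ with $l<T/2$;

(ii) it occupies an arc containing $[0,T/2)$.

*Step 2: the two layouts.* Using only positions in $[0,T)$, define

$$
U(s)=\bigcup_{k\ge0}A(s+k\theta)\quad(0\le s<\theta),
$$

$$
L(s)=A(s)\cap\bigcup_{k\ge1}A(s-k\theta)\quad(\theta\le s<T).
$$

An element of kind (i) occupies the image of $[l,r)$ modulo $\theta$ in $U$, and the possibly empty interval $[l+\theta,r)$ in $L$. An element of kind (ii) occupies all of $U$. In $L$ it occupies its former arc with $[0,\theta)$ cut out, which is an arc of the shortened circle. Hence $U$ and $L$ have the required properties.

*Step 3: the cost.* Call $W_k=[k\theta,(k+1)\theta)\cap[0,T)$ a *window*, and let $K=\lfloor T/(2\theta)\rfloor$. The windows $W_0,\dots,W_{K-1}$ lie in $[0,T/2)$, where every element occupies an interval. There we have $L(s)=A(s)\cap A(s-\theta)$.

Let $R$ be a block of consecutive windows among these. To *fold* $R$ is to replace it by

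$$
U_R(s)=\bigcup_{W_k\in R}A(s+k\theta)\qquad(0\le s<\theta),
$$

together with the restriction of $L$ to all windows of $R$ but the first. If $R$ ends with $W_{k-1}$ and $R'$ begins with $W_k$, the interval property gives

$$
U_R(s)\cap U_{R'}(s)=A(s+(k-1)\theta)\cap A(s+k\theta)=L(s+k\theta).
$$

So one comparison of $U_R$ with $U_{R'}$ joins two folded blocks into a folded block. These two maps change value only at the residues modulo $\theta$ of arc endpoints in $R\cup R'$. If there are $b$ such endpoints, the comparison costs at most $b+1$ swaps.

A single window is already folded, and so is a block without endpoints. In any other block, with $b$ endpoints, choose a window containing a median endpoint. The blocks on its two sides have at most $b/2$ endpoints each. Fold them recursively and finish with at most two comparisons. This folds $W_0,\dots,W_{K-1}$ with $O(a\log2a)$ swaps, however large $K$ may be.

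Finally, compare the accumulated union with $W_K$ and then with $W_{K+1}$, using only an initial part of the union if the window is truncated. This costs $O(a)$ swaps. We have $(K+2)\theta>T/2+\theta$. By (i) and (ii), an element present at a later position has therefore already occurred at a congruent position. So $U$ is complete, and $L(s)=A(s)$ at all later positions. □

**Lemma 3.2.** *A circular layout with $a\ge1$ active elements can be turned into a chain with $O(a\log^22a)$ swaps.*

**Proof.** Apply Lemma 3.1 with $\theta$ a median of the lengths $p_e$ of the active elements. Each of $U$ and $L$ has at most $a/2$ active elements. Every set of $L$ is contained in $\{e:p_e>\theta\}$, and every set of $U$ contains this set. So it suffices to treat $U$ and $L$ recursively. A layout without active elements consists of a single set. There are $O(\log2a)$ levels of recursion, each costing $O(a\log2a)$ swaps. □

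**Theorem 3.1.** *Let $y$ be the sum of two nonnegative vectors, each supported by a chain. If $y$ has at most $a$ types, then $d(y)=O(a\log^22a)$.*

**Proof.** Lay out the first chain in increasing order, followed by the second in decreasing order. Every element occupies an interval. Keep one element of each type and apply Lemma 3.2. □

## 4. Upper bounds

**Theorem 4.1.** *Every feasible solution satisfies*

$$
d(y)=O\bigl(mw\log^2n\,\log(2n/w)\bigr)=O(mw\log^3n).
$$

**Proof.** Regard the $m$ members of the support as $m$ chains, and merge them in pairs, round by round. Round $j$ has at most $m/2^{j-1}$ merges, each involving at most $2^j$ of the original ideals.

By Dilworth's theorem, $E$ is covered by $w$ chains of $P$. A family of $s$ ideals divides each of them into at most $s+1$ types. So a merge in round $j$ involves at most $\min(n,(2^j+1)w)$ types. By Theorem 3.1, the round costs

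$$
O\bigl(m\min(w,n/2^j)\log^2n\bigr)
$$

swaps. Summation over $j$ gives the claim. □

Small integral weights allow a different bound.

**Theorem 4.2.** *Let $N=m+n$. If $y$ is integral with components at most $W$, then $d(y)=O(N\log^2N\,\log2W)$.*

**Proof.** Binary expansion divides $y$ into at most $\log2W$ parts, each consisting of at most $m$ sets of equal weight. By Batcher [2], there is a fixed sequence of $O(m\log^22m)$ comparators that sorts every sequence of a given length at most $m$.

Run these comparators on one part, with intersection and union in place of minimum and maximum. The indicator sequence of every element is sorted, so the result is a chain. Each comparator costs at most one swap. Now merge the resulting chains by Theorem 3.1. □

The next result improves Proposition 2.1 by a logarithmic factor. Light sets can be cut into short blocks by swapping them with members of a much heavier chain, and many of the resulting pieces coincide. The heavy chain has to be built from $y$ itself.

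**Theorem 4.3.** *Let $N=m+n$, and assume $m\ge16$ and $\log^4N\le\min(\sqrt m,n)$. Then $d(y)=O(mn/\log m)$.*

**Proof.** Put $g=\lceil\sqrt m\,\rceil$ and $b=\lfloor\frac14\log m\rfloor$. List the support by nonincreasing weight, and divide it into at most $g$ consecutive batches of at most $g$ sets.

Consider one batch. Let $\beta$ be its largest weight, and put $u=\beta/(gn^2)$. The *old types* are those determined by the earlier batches. The *new types* are those determined by the earlier batches together with this one.

*The reference chain.* At most $n-1$ earlier sets suffice to determine the old types. Give each of them a coefficient chosen uniformly and independently from $\{1,\dots,n^2\}$. Two given old types receive equal coefficient sums with probability at most $n^{-2}$. So some choice makes all these sums distinct.

From each of these sets, put aside $u$ times its coefficient. This is at most $\beta/g$, hence at most a fraction $1/g$ of its original weight. The amounts needed by all batches can therefore be put aside at the outset.

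By Theorem 4.2, after scaling, the part put aside for our batch becomes a chain after $O(n\log^3N)$ swaps. With $\emptyset$ and $E$ adjoined, this *reference chain* adds one old type at a time. Each member other than $\emptyset$ and $E$ has weight at least $u$.

*The rounded part.* Round the remaining weights of the batch down to multiples of $u/g$. In this unit the rounded weights are at most $g^2n^2$. By Theorem 4.2, they can be turned into a chain with $O((g+n)\log^3N)$ swaps. The *remainders* have total weight less than $u$.

*The remainders.* Choose members $\emptyset=Z_0\subset\dots\subset Z_r=E$ of the reference chain as follows. An old type containing more than $b$ new types forms a block $Z_i\setminus Z_{i-1}$ by itself. Every other block is extended for as long as it contains at most $b$ new types. Two consecutive blocks together contain more than $b$ new types, so $r\le2n/b+1$.

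Let $B$ have remainder $\lambda>0$. For $i=1,\dots,r-1$, replace weight $\lambda$ of $B\cup Z_{i-1}$ and of $Z_i$ by weight $\lambda$ of their union and intersection. The reference chain has enough weight to do this for the whole batch. With at most $r$ swaps for $B$, we obtain weight $\lambda$ on each of the sets

$$
Z_{i-1}\cup(B\cap Z_i),\qquad i=1,\dots,r. \tag{2}
$$

Let block $i$ contain $a_i$ new types. For this $i$, the batch produces at most $\min(g,2^{a_i})$ distinct sets (2), with at most $a_i+2$ types. Proposition 2.1 turns them into a chain with $O(a_i\min(g,2^{a_i}))$ swaps. These chains lie between consecutive $Z_i$, so together they form one chain.

The blocks with $a_i\le b$ cost $O(n2^b)$ swaps per batch. Any other block is an old type that has split into $a_i\ge2$ new types. Since the number of types never exceeds $n$, such blocks cost $O(gn)$ swaps over all batches together.

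*The total.* Each batch leaves three chains: the rest of the reference chain, the rounded part, and the chain just obtained. Merging all of them costs $O(gn\log^2n)$ swaps by Theorem 3.1. Altogether we have used

$$
O\bigl(g(g+n)\log^3N+m(n/b+1)+gn2^b\bigr)
$$

swaps. Under the hypotheses, this is $O(mn/\log m)$. □

For the classical transportation problem, a nearly linear bound holds even for full swaps.

**Proposition 4.1.** *If $w\le2$, then $d^*(y)=O(m\log^22m)$.*

**Proof.** Cover $E$ by two chains. Ideals become cells of a matrix, and union and intersection become coordinatewise maximum and minimum. Delete the empty rows and columns, leaving at most $m$ of each.

We recurse on the cells in a range $I$ of rows and a range $J$ of columns. Divide $J$ into a left and a right half, and let $\mu$ be the weight of the left half. Choose a row $r$ such that the rows before $r$ have weight at most $\mu$ and the rows up to $r$ have weight at least $\mu$. The *misplaced* cells are the right cells before row $r$ and the left cells after row $r$.

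While both kinds exist, apply a full swap to a misplaced right cell in the earliest possible row and a misplaced left cell in the earliest possible column. The new left cells follow a monotone path, so there are at most $|I|+|J|$ of them.

If misplaced cells of one kind remain, the choice of $r$ ensures that the opposite half of row $r$ has at least their total weight. Remove them by full swaps with these cells. This creates at most $|J|$ cells in row $r$. Now recurse on the two halves, whose row ranges share only $r$.

In this step, each swap deletes a cell that was present at the start, and deleted cells are not recreated. Each swap creates at most one cell besides those counted above. So the number of swaps is at most the initial size of the support, and the support grows by at most $|I|+2|J|$.

At any level of the recursion, the sizes of the ranges sum to $O(m)$. There are $O(\log2m)$ levels, so the support always has size $O(m\log2m)$. The bound follows. □

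## 5. Lower bounds

A short sequence of swaps has a short description, even though its amounts are real numbers. The reason is that the amounts need not be recorded.

**Theorem 5.1.** *Let $\mathcal A$ consist of all ideals of a rooted forest of width $w$. Let $m$ and $\ell$ be positive integers, and put*

$$
N=m+w,\qquad K=\max(m,w)\cdot\min(m,w,\ell).
$$

*Assume $\min(m,w,\ell)\ge8\log N$. Then there is an integral $y\ge0$ with $m$ nonzero components, each at most $2^\ell$, such that $\hat y-y$ is not a linear combination of $K/(32\log N)$ or fewer swap vectors. In particular,*

$$
d(y)>\frac{K}{32\log N}.
$$

**Proof.** Fix an antichain $F$ of size $w$. Every subset of $F$ is the trace of an ideal. Taking traces sends chains to chains, and swap vectors to swap vectors or zero. So it suffices to treat Edmonds' model on $F$.

Choose $A_1,\dots,A_m\subseteq F$ independently and uniformly. They are distinct with probability at least $1-m^2/2^{w+1}>1/2$. Their weights $y_1,\dots,y_m$ are chosen as follows.

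(a) If $m\ge w$, they are uniform in $\{1,\dots,2^\ell\}$, independently of each other and of the sets.

(b) If $m<w$, put $q=\min(m,\ell)$, $y_i=2^{i-1}$ for $i\le q$, and $y_i=1$ otherwise.

Let $s=\lfloor K/(32\log N)\rfloor$. Suppose the sets are distinct and $y$ differs from a vector supported by a chain by a combination of at most $s$ swap vectors. At most $m+4s<N^2$ sets are involved. Number them so that $A_i$ has number $i$. The *scheme* of this representation records:

- the quadruples of numbers of the swap vectors, padded to length $s$ with $(1,1,1,1)$;
- the numbers of the at most $w+1$ members of the chain, in increasing order of the sets;
- for each element, the first member of the chain containing it, if any.

There are at most

$$
N^{8s}\,N^{2(w+1)}\,(w+2)^w\le N^{8s+4w}\le2^{3K/4}
$$

schemes, since $K\ge8w\log N$. We claim that any fixed scheme fits the random instance with probability at most $2^{-K}$.

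In $\mathbb R^{N^2}$, let $V$ be the span of the vectors given by the quadruples, with signs as in a swap vector. Let $H$ be the span of the unit vectors of the chain. Identify $\mathbb R^m$ with the first $m$ coordinates, and put

$$
\Lambda=\mathbb R^m\cap(V+H),\qquad \rho=\dim\Lambda.
$$

Fix a linear map $\pi:\Lambda\to H$ with $z-\pi z\in V$ for all $z\in\Lambda$. All these objects depend only on the scheme.

Suppose an instance fits the scheme. Then $(y_1,\dots,y_m)\in\Lambda$. Let $\chi$ be the linear map that sends each unit vector to the incidence vector of the set with that number, and to zero if the number is unused. This map vanishes on $V$, and the scheme determines it on $H$. Hence

$$
\sum_{i=1}^m z_i\,\chi_{A_i}=\chi(\pi z)\qquad(z\in\Lambda), \tag{3}
$$

where the right-hand side is prescribed by the scheme.

For $e\in F$, let $v_e\in\{0,1\}^m$ record which $A_i$ contain $e$. These $w$ vectors are independent and uniform. By (3), each lies in a prescribed affine subspace of dimension $m-\rho$.

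An affine subspace of dimension $k$ contains at most $h^k$ points of a grid with $h$ values per coordinate, since some $k$ coordinates determine its points. In case (a), the probability that the scheme fits is therefore at most

$$
2^{-w\rho}\,2^{-\ell(m-\rho)}\le2^{-m\min(w,\ell)}=2^{-K}.
$$

In case (b), apply (3) to the weight vector itself. It prescribes the inner product of that vector with every $v_e$. Once the last $m-q$ coordinates of $v_e$ are fixed, at most one choice of the first $q$ is possible. So the probability is at most $2^{-qw}=2^{-K}$.

This proves the claim. Some scheme fits with probability at most $2^{-K/4}<1/2$. Hence there is an instance with distinct sets that fits no scheme. □

Theorem 5.1 ignores the signs and the order of the swaps. It therefore also bounds from below the number of submodular inequalities that must be added up to prove that $\hat y$ costs no more than $y$.

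Taking $\ell=N$ and using Theorem 4.1, we obtain the answer for an individual forest.

**Corollary 5.1.** *Let $\mathcal A$ consist of all ideals of a rooted forest, and let $\min(m,w)\ge8\log(m+w)$. The largest value of $d(y)$ over all $y\ge0$ with $m$ nonzero components lies between $mw/(32\log(m+w))$ and $O(mw\log^3n)$.*

For the trivial order the logarithms can be matched.

**Corollary 5.2.** *Fix $\delta>0$. In Edmonds' model with $n^\delta\le m\le2^{n^{1/5}}$ and $n\to\infty$, the largest value of $d(y)$ is $\Theta(mn/\log m)$. The largest value of $d^*(y)$ lies between $\Omega(mn/\log m)$ and $2mn$.*

**Proof.** For large $n$, the hypotheses of Theorem 4.3 and Corollary 5.1 hold, and $\log(m+n)=O(\log m)$. The upper bound for full swaps is Proposition 2.1. □

Finally, Proposition 2.1 and Theorems 4.2 and 5.1 show how the cost grows with the precision of the weights.

**Corollary 5.3.** *In Edmonds' model, let $\min(m,n,\ell)\ge8\log(m+n)$. Over all integral $y\ge0$ with $m$ nonzero components, each at most $2^\ell$, the largest value of $d(y)$ equals*

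$$
\min\{mn,\ (m+n)\ell\}
$$

*up to a factor $O(\log^3(m+n))$.*

In this range, each further bit of precision costs roughly $m+n$ swaps, until the bound $mn$ is reached.

We do not know whether Theorems 4.1 and 4.3 remain true for full swaps. The proof of Lemma 3.1 cuts weights at prescribed positions, and we see no cheap way to imitate such cuts. It also remains open whether two chains can always be merged with $O(n)$ swaps.
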